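# Smoothed analysis of exact penalty parameters for mathematical programs with vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exactness of a penalty function is usually deduced from a constraint qualification, which says little about the size of the penalty parameter. We consider mathematical programs with vanishing constraints (MPVCs) on a ball in $\mathbb R^n$ whose data have Lipschitz derivatives. To the objective and to each constraint function we add an independent Gaussian affine function with standard deviation $\sigma$. Suppose that the number of vanishing and equality constraints is at most $(1-\gamma)n$ for a fixed $\gamma>0$. We prove that, with probability at least $1-\delta$, both the MPVC-tailored and the classical $l_1$-penalty function are globally exact for a parameter that is polynomial in the dimensions, the derivative bounds, $1/\sigma$ and $1/\delta$. No convexity or constraint qualification is assumed, and the number of ordinary inequalities is arbitrary. With $n+1$ vanishing constraints, the least exact parameter can be exponential in $n$ with high probability. The global error bound constant can be exponential even for one constraint, so the proof uses an interior ball property of the value function instead.

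## 1. Introduction

This paper deals with the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0\quad (i=1,\dots,l_g),\qquad h_j(x)=0\quad (j=1,\dots,l_h),\\
& H_i(x)\ge 0,\quad G_i(x)H_i(x)\le 0\quad (i=1,\dots,l)
\end{aligned}\tag{1}
$$

in the variable $x\in\mathbb R^n$, introduced in [1]. Two penalty functions are associated with (1). Put $C:=\{(a,b)\mid b\ge0,\ ab\le0\}$ and

$$
d_C(a,b)=\max\{0,-b,\min\{a,b\}\},\qquad \varphi(a,b):=\max\{ab,0\}+\max\{-b,0\},
$$

and let $\psi_0:=\sum_i\max\{g_i,0\}+\sum_j|h_j|$. The *MPVC-tailored* and the *classical $l_1$-penalty function* are

$$
\begin{aligned}
P^{VC}(x;\alpha)&:=f(x)+\alpha\psi_0(x)+\alpha\sum_{i=1}^l d_C(G_i(x),H_i(x)),\\
P^{1}(x;\alpha)&:=f(x)+\alpha\psi_0(x)+\alpha\sum_{i=1}^l \varphi(G_i(x),H_i(x)).
\end{aligned}
$$

Hoheisel, Kanzow and Outrata [2] introduced $P^{VC}$ and proved its local exactness under MPVC-MFCQ. They obtained local exactness of $P^1$ under MPVC-LICQ when no constraint is biactive. These assumptions were weakened in [3,4], and the passage from local to global exactness is studied in [5]. Such results show that some finite parameter works. To use a penalty function, one also needs to know whether the assumptions can be expected to hold and whether a parameter of moderate size suffices.

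The first question has qualitative answers. Calmness is equivalent to exactness [6], and Clarke [7] proved that inequality constrained problems are calm for almost every right-hand side. Generic regularity is established for nonlinear programs in [8], for MPVCs in [9], and for semi-algebraic problems in [10].

These results give no useful bound on the parameter. The number of singular right-hand sides along a line can be exponential in $n$, even for quadratic constraints [11]. For linear programs, the smoothed analysis of Spielman and Teng [12] yields polynomial condition numbers after a small random perturbation [13]; see [14] for binary problems. We know of no published polynomial bound of this kind for the global penalty parameter of nonconvex problems with equality or vanishing constraints.

We prove such a bound. The data are arbitrary functions with Lipschitz derivatives on a ball, and each is perturbed by an independent Gaussian affine function. The results are as follows.

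- If $l+l_h\le(1-\gamma)n$ for a fixed $\gamma>0$, then with high probability both $P^{VC}$ and $P^1$ are globally exact for a parameter of polynomial size (Theorems 4.1 and 5.3).
- If $l=n+1$, both functions may require an exponential parameter with probability tending to one (Theorem 6.1(a)). The transition therefore occurs at the ratio $l/n=1$.
- Already for $l=1$, the global error bound constant may be exponential, and so may the parameter needed at some local minimizers (Theorem 6.1(b)).

The last item shows that the usual route from an error bound to exactness cannot prove the first. Almost degenerate, almost feasible points do survive the perturbation. We show that they have rank deficiency at most one, even after the gradient of the objective is appended. Such a point either can be repaired at no cost or produces a ball of inverse polynomial radius in a sublevel set of the value function. A Gaussian vector is unlikely to lie just outside a union of such balls [15,16]. Interior balls have been used in a related way to bound perimeters of reachable sets [17].

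Section 2 describes the perturbation model and collects some tools. Section 3 proves the main estimate for a general constraint $F(x)\in\Lambda$. It is applied to $P^{VC}$ in Section 4 and transferred to $P^1$ in Section 5. Section 6 contains the lower bounds, and Section 7 some final remarks.

*Notation.* Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with centre $c$ and radius $r$ is $B_r(c)$, the closed unit ball is $\mathbb B$, and $d_S$ is the distance to $S$. For a linear map $T$ between Euclidean spaces, $\operatorname{sur}T:=\min_{\|\mu\|=1}\|T^T\mu\|$. The coordinates of $\mathbb R^{1+m}$ are numbered $0,\dots,m$. For an index set $R$, we regard $\mathbb R^R$ as a coordinate subspace, write $y_R$ for the projection of $y$ onto it, and put $R^0:=R\cup\{0\}$.

## 2. Preliminaries

Let $n,m\ge1$ and $L\ge1$. Let $\bar\Phi=(\bar f,\bar F):\mathbb R^n\to\mathbb R\times\mathbb R^m$ be continuously differentiable, and assume that on $2\mathbb B$ the derivative $\bar\Phi'$ is bounded by $L$ and $L$-Lipschitz. For $\sigma\in(0,1]$ put

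$$
\Phi(x)=(f(x),F(x)):=\bar\Phi(x)+Ax+(0,p),\tag{2}
$$

where all entries of $A\in\mathbb R^{(1+m)\times n}$ and $p\in\mathbb R^m$ are independent $N(0,\sigma^2)$ variables. A constant term in the objective would have no effect and is omitted. Given a nonempty closed set $\Lambda\subseteq\mathbb R^m$, we study

$$
\min f(x)\quad\text{s.t.}\quad F(x)\in\Lambda,\quad x\in2\mathbb B.\tag{3}
$$

Its truncated value function is

$$
V(u):=\min\Big\{1+\max_{2\mathbb B}f,\ \inf\{f(x)\mid x\in2\mathbb B,\ F(x)-p+u\in\Lambda\}\Big\}.
$$

This function depends on $A$ but not on $p$. If (3) is feasible, its optimal value is $V(p)$.

**Definition 2.1.** A penalty function $P(\cdot\,;\alpha)$ for (3) is *globally exact* if $P(x;\alpha)\ge V(p)$ for all $x\in\mathbb B$.

Suppose that this holds. If (3) has a solution in $\mathbb B$, then for every larger parameter the minimizers of $P$ over $\mathbb B$ are precisely the solutions lying in $\mathbb B$. If (3) is infeasible, the penalty term is at least $1/\alpha$ on $\mathbb B$. The margin between $\mathbb B$ and $2\mathbb B$ keeps the boundary of the domain out of the analysis.

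Throughout, we fix $\delta\in(0,1)$ and put

$$
K:=\frac{100(n+m)L}{\sigma\delta}.\tag{4}
$$

Let $\Omega_0$ be the event $\|A\|\le K/2$. Since $\mathrm E\|A\|^2\le(m+1)n$, Markov's inequality gives $\operatorname{Prob}(\Omega_0^c)\le\delta/100$. On $\Omega_0$, both $\Phi$ and $\Phi'$ are $K$-Lipschitz on $2\mathbb B$, and $V$ takes values in an interval of length $5K$.

The function $V$ is lower semicontinuous in $(A,u)$. The exceptional events below are therefore Borel sets or projections of Borel sets, and hence Lebesgue measurable.

We need the following quantitative implicit function theorem.

**Lemma 2.2.** *Let $0<\rho\le t/(8K)$. Let $\Psi$ map $B_{2\rho}(x)$ into a Euclidean space $Y$ and have a $K$-Lipschitz derivative. Suppose that $T:=\Psi'(x)$ satisfies $\operatorname{sur}T\ge t$, and let $T^+$ be its pseudoinverse. Then there is a continuous map $\nu(w,z)\in(\ker T)^\perp\cap\rho\mathbb B$, defined for $w\in Y$ with $\|w\|\le t\rho/2$ and $z\in\ker T$ with $\|z\|\le\rho$, such that*

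$$
\Psi(x+z+\nu(w,z))=\Psi(x)+w,\qquad \nu(0,0)=0,
$$

$$
\|\nu(w,z)-\nu(w',z)\|\le\frac2t\|w-w'\|,\qquad \|\nu(w,0)-T^+w\|\le\frac{2K}{t^3}\|w\|^2.
$$

**Proof.** Put $\mathcal R(v):=\Psi(x+v)-\Psi(x)-Tv$. On $2\rho\mathbb B$ this map is $(t/4)$-Lipschitz, and $\|\mathcal R(v)\|\le K\|v\|^2/2\le t\rho/4$. Since $\|T^+\|\le1/t$, the map $\nu\mapsto T^+(w-\mathcal R(z+\nu))$ sends $(\ker T)^\perp\cap\rho\mathbb B$ into itself and is a contraction with factor $1/4$.

Its fixed point $\nu(w,z)$ depends continuously on $(w,z)$ and has the first three properties. The last one follows from $\|\nu(w,0)-T^+w\|\le K\|\nu(w,0)\|^2/(2t)$. $\square$

The next classical fact is a quantitative form of the monotonicity argument in [7].

**Lemma 2.3.** *Let $\phi:\mathbb R\to\mathbb R$ be monotone with values in an interval of length $\Delta$, and let $\beta>0$. The set of $t$ such that $|\phi(t')-\phi(t)|>\beta|t'-t|$ for some $t'$ has measure at most $5\Delta/\beta$.*

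**Proof.** Consider the closed intervals with such endpoints $t,t'$. By monotonicity, any disjoint family of them has total length at most $\Delta/\beta$. By Vitali's covering lemma, the fivefold dilations of some disjoint family cover all of them. $\square$

The Gaussian surface area of a union of equal balls was bounded by Jog [15], and polynomially in the dimension by Nayar [16]. We include a short proof of the version used here.

**Lemma 2.4.** *Let $S\subseteq\mathbb R^m$ be nonempty and compact, $0<r\le\sigma$ and $\varepsilon>0$. Then $\operatorname{Prob}(r<d_S(p)\le r+\varepsilon)\le3m\varepsilon/r$.*

**Proof.** Replacing $S$ by a finite $\varepsilon'$-dense subset and $\varepsilon$ by $\varepsilon+\varepsilon'$ enlarges the event. We may thus assume that $S$ is finite.

Let $\pi$ be the density of $p$. Fix $c\in S$ and a unit vector $v$. The ray $c+sv$ meets the Voronoi cell of $c$ for $0\le s\le\bar s$, where $\bar s\le\infty$, and there $d_S(c+sv)=s$. Put $q(s):=s^{m-1}\pi(c+sv)$. For $r\le s\le\bar s$,

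$$
q(s)\le\frac2r\int_{r/2}^r q+\int_{r/2}^{\bar s}|q'|\le\int_0^{\bar s}\Big(\frac{2m}r+\frac{\|c+\tau v\|}{\sigma^2}\Big)q(\tau)\,d\tau .
$$

Integrate over $s\in(r,r+\varepsilon]\cap[0,\bar s]$ and over $v$, and sum over $c$. The probability is at most $\varepsilon(2m/r+\mathrm E\|p\|/\sigma^2)\le3m\varepsilon/r$. $\square$

**Proposition 2.5.** *Let $W:\mathbb R^m\to[0,\Delta]$ be a Borel function, $0<r\le\sigma$ and $\beta>0$. With probability at least $1-3m\Delta/(r\beta)$,*

$$
W(p)\le\sup_BW+\beta\,d_B(p)\quad\text{for all closed balls }B\text{ of radius }r.
$$

**Proof.** Put $U(u):=\inf_B\{\sup_BW+\beta d_B(u)\}$. We have to bound $\operatorname{Prob}(U(p)<W(p))$. An infimum of continuous functions on $\mathbb R^m$ equals the infimum of a countable subfamily. By monotone convergence, it suffices to treat the case where $U$ is defined by finitely many balls.

Each set $U_t:=\{U\le t\}$ is then a finite union of balls of radius at least $r$. It is therefore empty or of the form $S+r\mathbb B$ with $S$ compact.

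If $U(u)<W(u)$, then $u$ lies outside every ball attaining the minimum in $U(u)$. Let $Q_\varepsilon$ be the set of those $u$ with $U(u)<W(u)$ that have distance at least $\varepsilon$ from some minimizing ball. Moving $u\in Q_\varepsilon$ by $\varepsilon$ towards this ball lowers $U$ by at least $\beta\varepsilon$. Hence

$$
u\in(U_t+\varepsilon\mathbb B)\setminus U_t\quad\text{for all }t\in[U(u)-\beta\varepsilon,U(u))\subseteq[0,\Delta].
$$

Integration over $t$ and Lemma 2.4 give $\beta\varepsilon\operatorname{Prob}(p\in Q_\varepsilon)\le3m\varepsilon\Delta/r$. Divide by $\beta\varepsilon$ and let $\varepsilon\downarrow0$. $\square$

## 3. A perturbed generalized program

The following class of sets covers the usual disjunctive constraints.

**Definition 3.1.** Let $0\le e\le m$. A nonempty closed set $\Lambda\subseteq\mathbb R^m$ is a *sign set of order $e$* if $y\in\Lambda$ implies $y'\in\Lambda$ in each of the following cases:

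(a) $\operatorname{sgn}y'_i=\operatorname{sgn}y_i$ for all $i$, where $\operatorname{sgn}0=0$;

(b) $y'_i=y_i$ for $i\le e$, and $y_i'\le y_i$ for $i>e$.

We treat two settings at the same time.

**(A)** $\Lambda$ is a sign set of order $e\le n$. We put
$$N:=n-e+1,\qquad\theta:=K^{-20n/N},\qquad J_t(x):=\{i\in\{1,\dots,m\}\mid |F_i(x)|\le t\}.$$

**(B)** $\Lambda$ is any nonempty closed set and $m\le n/4$. We put
$$e:=m,\qquad\theta:=K^{-20},\qquad J_t(x):=\{1,\dots,m\}.$$

In both settings $\theta\le K^{-10}$ and $K\ge200$, which we use freely to absorb constants. Let $E:=\{1,\dots,e\}$, and let $\mathbf 1\in\mathbb R^m$ be the indicator vector of $\{e+1,\dots,m\}$.

We first count almost degenerate points. Let $I\subseteq\{1,\dots,m\}$, $\emptyset\ne R\subseteq\{0,\dots,m\}$ and $j\in\{1,2\}$. Denote by $D_j(I,R,t)$ the set of $x\in2\mathbb B$ such that

- $|F_i(x)|\le2t$ for all $i\in I$, and
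- there are $j$ orthonormal vectors $\mu\in\mathbb R^R$ with $\|\Phi'(x)^T\mu\|\le t$.

**Lemma 3.2.** *Let $|I|\le n$, $|R|\le n+1$ and $0<t\le1$. There is a random integer $Z\ge0$ with*

$$
\mathrm EZ\le K^{8n}\,t^{\,|I|+(j-1)n-j(|R|-1)}
$$

*such that, on $\Omega_0$, the set $D_j(I,R,t)$ is covered by $Z$ balls of radius $t$.*

**Proof.** By comparison of volumes, $2\mathbb B$ has a $t$-net of at most $(5/t)^n$ points, and the unit sphere of $\mathbb R^R$ has one of at most $6^{|R|}t^{1-|R|}$ points. From each product of $j$ balls of the second net, select an orthonormal $j$-tuple if there is one. Every orthonormal $j$-tuple is then within $2t$ of a selected one, vector by vector.

Let $Z$ count the pairs consisting of a net point $\hat x$ and a selected tuple such that

$$
|F_i(\hat x)|\le4Kt\quad(i\in I),\qquad\|\Phi'(\hat x)^T\hat\mu\|\le4Kt\quad\text{for each }\hat\mu\text{ in the tuple}.\tag{5}
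$$

On $\Omega_0$, every point of $D_j(I,R,t)$ is within $t$ of such an $\hat x$.

For a fixed pair, the vectors $A^T\hat\mu$ consist of $jn$ independent $N(0,\sigma^2)$ entries. Given $A$, the numbers $F_i(\hat x)$ are independent Gaussians of variance $\sigma^2$. Thus (5) has probability at most $(4Kt/\sigma)^{|I|+jn}\le(K^2t)^{|I|+jn}$. The claim follows because $5^n6^{2(n+1)}K^{6n}\le K^{8n}$. $\square$

We call $x\in\mathbb B$ *critical* if there is a unit vector

$$
\lambda\in\mathbb R^{J_\theta(x)\cap E}\quad\text{with}\quad\|\Phi'(x)^T\lambda\|\le\theta.\tag{6}
$$

Critical points cannot be excluded, but they have a simple structure.

**Lemma 3.3.** *Assume (A) or (B). There is an event $\Omega_1\subseteq\Omega_0$ with $\operatorname{Prob}(\Omega_0\setminus\Omega_1)\le3/K$ on which the following holds. If $x$ is critical, $\lambda$ is as in (6), $J:=J_\theta(x)$ and $I:=J_{\theta^4}(x)$, then*

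(i) *$\|\Phi'(x)^T\mu\|>\theta$ for every unit vector $\mu\in\mathbb R^{J^0}$ orthogonal to $\lambda$;*

(ii) *the set $\{x'\in2\mathbb B\mid I\subseteq J_{2\theta^4}(x'),\ \operatorname{sur}\Phi'_{I^0}(x')\le\theta^4\}$ is covered by fewer than $\theta^{-2(n-|J|)}$ balls of radius $\theta^4$.*

**Proof.** Consider (A), and put $k:=\lfloor(N-1)/2\rfloor$. Then $k+1\ge N/2$, $e+k\le n$ and $\theta^{N/2}=K^{-10n}$. Let $S$ range over the subsets of $\{1,\dots,m\}$ with $|S|\le n$. There are at most $K^n$ of them. We require:

1. $D_1(S,S\cap E,\theta)=\emptyset$ whenever $S\cap E\neq\emptyset$ and $|S\setminus E|=k$.
2. $D_2(S,S^0,\theta)=\emptyset$ whenever $|S|\le n-N/2$.
3. Each set $D_1(S,S^0,\theta^4)$ is covered by at most $K^{10n}$ balls of radius $\theta^4$.

The exponents of $t$ in Lemma 3.2 are $k+1$, $n-|S|$ and $0$, respectively. By Markov's inequality and a union bound, each requirement fails within $\Omega_0$ with probability at most $K^nK^{8n}K^{-10n}\le1/K$.

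Suppose that all three hold and that $x$ is critical. The first gives $|J\setminus E|\le k-1$, so

$$|J|\le e+k-1\le n-N/2.$$

The second, with $S=J$, now gives (i). The third, with $S=I$, gives (ii), because $K^{10n}=\theta^{-N/2}<\theta^{-2(n-|J|)}$.

In setting (B), let $R:=\{0,\dots,m\}$. Within $\Omega_0$, the set $D_2(\emptyset,R,\theta)$ is nonempty with probability at most $K^{8n}\theta^{n-2m}\le1/K$. This gives (i). Except with probability $1/K$, the set $D_1(\emptyset,R,\theta^4)$ is covered by at most

$$K^{9n}\theta^{-4m}<\theta^{-3n/2}\le\theta^{-2(n-m)}$$

balls of radius $\theta^4$. This gives (ii). $\square$

The next result is deterministic and takes the place of an error bound.

**Proposition 3.4.** *Assume (A) or (B), and suppose that $\Omega_1$ occurs. Let $x\in\mathbb B$ and $\varepsilon:=d_\Lambda(F(x))\le\theta^{10}$. Then at least one of the following holds:*

(a) *$V(p-s\mathbf 1)\le f(x)+s$ for some $s\in[0,3K\varepsilon/\theta]$;*

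(b) *there is a closed ball $B$ of radius $r:=\theta^{13}$ with $d_B(p)\le\varepsilon$ and $V\le f(x)$ on $B$.*

**Proof.** Choose $y\in\Lambda$ with $\|y-F(x)\|=\varepsilon$, and put $J:=J_\theta(x)$ and $I:=J_{\theta^4}(x)\subseteq J$. For $t\in\{\theta,\theta^4\}$ we have

$$
i\notin J_t(x),\quad|\tau-F_i(x)|\le t\quad\Longrightarrow\quad\operatorname{sgn}\tau=\operatorname{sgn}y_i.\tag{7}
$$

We use (7) and Definition 3.1 to show that certain vectors belong to $\Lambda$. In setting (B), each of these vectors equals $y$. All points constructed below lie within $3\theta^2$ of $x$, and hence in $2\mathbb B$.

*Case 1: $x$ is not critical.* Put $R:=J\cap E$. Lemma 2.2, applied to $F_R$ with $(t,\rho)=(\theta,\theta^2)$, gives $x'$ with

$$F_R(x')=y_R,\qquad\|x'-x\|\le2\varepsilon/\theta.$$

If $R=\emptyset$, take $x'=x$. With $s:=3K\varepsilon/\theta\le\theta$, both $\|\Phi(x')-\Phi(x)\|$ and $\|F(x')-y\|$ are at most $s$.

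By (7), the vector with components $F_i(x')$ for $i\le e$ and $y_i$ for $i>e$ has the same signs as $y$, so it lies in $\Lambda$. By Definition 3.1(b), also $F(x')-s\mathbf 1\in\Lambda$. This proves (a).

For the other two cases, let $x$ be critical and let $\lambda$ be as in (6). Let $Y$ be the orthogonal complement of $\lambda$ in $\mathbb R^{J^0}$, and let $\Psi$ be the orthogonal projection of $\Phi$ onto $Y$. By Lemma 3.3(i), $T:=\Psi'(x)$ satisfies $\operatorname{sur}T\ge\theta$. In particular, $\dim\ker T=n-|J|$.

Apply Lemma 2.2 with $(t,\rho)=(\theta,\theta^2)$, and put

$$\xi(w,z):=x+z+\nu(w,z),\qquad\chi(w,z):=\lambda^T\big(\Phi(\xi(w,z))-\Phi(x)\big).$$

Then

$$
\Phi_{J^0}(\xi(w,z))=\Phi_{J^0}(x)+w+\chi(w,z)\lambda.\tag{8}
$$

Since $\lambda_0=0$, we have $f(\xi(w,z))=f(x)$ whenever $w_0=0$.

*Case 2: $|\chi(0,z)|<\theta^{10}$ for all $z\in\ker T$ with $\|z\|\le\theta^2$.* Let $\mathcal F$ be the set of the corresponding points $\xi(0,z)$. By (8), every $x'\in\mathcal F$ satisfies

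$$f(x')=f(x),\qquad\|F_J(x')-F_J(x)\|<\theta^{10},\qquad I\subseteq J_{2\theta^4}(x').$$

The orthogonal projection of $\mathcal F-x$ onto $\ker T$ is a ball of radius $\theta^2$ and dimension $n-|J|$. Covering $\mathcal F$ therefore requires at least $\theta^{-2(n-|J|)}$ balls of radius $\theta^4$. By Lemma 3.3(ii), some $x'\in\mathcal F$ has $\operatorname{sur}\Phi'_{I^0}(x')>\theta^4$.

Apply Lemma 2.2 to $\Phi_{I^0}$ at $x'$, with $(t,\rho)=(\theta^4,\theta^5)$ and $w=(0,y_I-F_I(x'))$. This is allowed because $\|w\|\le2\theta^{10}\le\theta^9/2$. We obtain $x''$ with

$$f(x'')=f(x),\qquad F_I(x'')=y_I,\qquad\|x''-x'\|\le4\theta^6.$$

For the other components,

$$
|F_i(x'')-F_i(x)|\le\begin{cases}\theta^{10}+4K\theta^6\le\theta^4&\text{if }i\in J\setminus I,\\ 3K\theta^2\le\theta&\text{if }i\notin J.\end{cases}
$$

By (7), $F(x'')\in\Lambda$. Thus (a) holds with $s=0$.

*Case 3: $|\chi(0,z_1)|\ge\theta^{10}$ for some $z_1\in\ker T$ with $\|z_1\|\le\theta^2$.* Replacing $\lambda$ by $-\lambda$ if necessary, assume that $\chi(0,z_1)\ge\theta^{10}$. For $w\in Y$ with $\|w\|\le2r$, Lemma 2.2 gives

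$$
\chi(w,z_1)\ge\theta^{10}-4Kr/\theta\ge2r.\tag{9}
$$

Define the linear form $\ell(w):=\lambda^T\Phi'(x)T^+w$. Taylor's formula, (6) and Lemma 2.2 yield

$$
\chi(w,0)\le\ell(w)+\theta\,\frac{2K}{\theta^3}\|w\|^2+\frac K2\Big(\frac{2\|w\|}\theta\Big)^2\le\ell(w)+\theta^{-3}\|w\|^2.\tag{10}
$$

Let $b\in\mathbb R^J$ be the vector with $b^T(w+s\lambda)=s-\ell(w)$ for all $w\in Y\cap\mathbb R^J$ and $s\in\mathbb R$. Since $b^T\lambda=1$, we have $\|b\|\ge1$. Put $B':=B_r(rb/\|b\|)\subseteq\mathbb R^m$. This ball contains $0$, and every $\zeta\in B'$ satisfies

$$\|\zeta\|\le2r,\qquad b^T\zeta\ge\frac{\|\zeta\|^2}{2r}\ge\theta^{-3}\|\zeta\|^2.$$

Fix $\zeta\in B'$ and write $\zeta_J=w+s\lambda$ with $w\in Y\cap\mathbb R^J$. By (9) and (10),

$$\chi(w,0)\le\ell(w)+b^T\zeta=s\le2r\le\chi(w,z_1).$$

Hence $\chi(w,z)=s$ for some $z$ on the segment from $0$ to $z_1$. By (8), the point $x':=\xi(w,z)$ satisfies $f(x')=f(x)$ and $F_J(x')=F_J(x)+\zeta_J$.

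Put $u:=p+y-F(x)$. The vector $F(x')-p+u-\zeta$ agrees with $y$ on $J$. For $i\notin J$, its $i$th component differs from $F_i(x)$ by at most $2K\theta^2+\varepsilon+2r\le\theta$. By (7) it lies in $\Lambda$, so $V(u-\zeta)\le f(x)$. The ball $B:=u-B'$ contains $u$, and $\|u-p\|=\varepsilon$. This proves (b). $\square$

We can now prove the main estimate.

**Theorem 3.5.** *Let the data of (3) be perturbed as in (2), and let $K$ be given by (4). Put*

$$
\bar\alpha:=\begin{cases}K^{280n/(n-e+1)}&\text{in setting (A), where }\Lambda\text{ is a sign set of order }e\le n,\\ K^{280}&\text{in setting (B), where }\Lambda\text{ is closed and }m\le n/4.\end{cases}
$$

*With probability at least $1-\delta/2$, the function $f+\bar\alpha\,d_\Lambda\circ F$ is globally exact.*

**Proof.** In both settings $\bar\alpha=\theta^{-14}$. Condition on a matrix $A$ for which $\Omega_0$ holds. Then $V$ is fixed and $p$ is still Gaussian. We claim that each of the statements

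$$
V(p)\le V(p-s\mathbf 1)+s/\theta\quad\text{for all }s\ge0,\tag{11}
$$

$$
V(p)\le\sup_BV+\theta^{-14}d_B(p)\quad\text{for all closed balls }B\text{ of radius }\theta^{13}\tag{12}
$$

fails with probability at most $1/K$.

If $e=m$, then (11) is trivial. Otherwise, $V$ is nondecreasing along $\mathbf 1$ by Definition 3.1(b). Write $p=p^\perp+t\mathbf 1$ with $p^\perp\perp\mathbf 1$. The variable $t$ is independent of $p^\perp$ and has density at most $\sqrt m/(\sigma\sqrt{2\pi})$. Lemma 2.3 with $\Delta=5K$ bounds the failure probability of (11) by $10\sqrt mK\theta/\sigma\le1/K$. For (12), Proposition 2.5 gives the bound $15mK\theta\le1/K$.

Thus $\Omega_1$, (11) and (12) hold together with probability at least $1-\delta/100-5/K\ge1-\delta/2$. On this event, let $x\in\mathbb B$ and $\varepsilon:=d_\Lambda(F(x))$.

If $\varepsilon>\theta^{10}$, then $V(p)\le f(x)+5K\le f(x)+\bar\alpha\varepsilon$. Otherwise Proposition 3.4 applies. Alternative (a) and (11) give $V(p)\le f(x)+6K\varepsilon/\theta^2$. Alternative (b) and (12) give $V(p)\le f(x)+\theta^{-14}\varepsilon$. In every case, $V(p)\le f(x)+\bar\alpha\varepsilon$. $\square$

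## 4. The parameter of the MPVC-tailored penalty function

To write (1) in the form (3), put $F:=(H,h,G,g)$, $m:=2l+l_g+l_h$ and

$$
\Lambda_{VC}:=\{(y^H,y^h,y^G,y^g)\mid (y^G_i,y^H_i)\in C\ \text{for all }i,\ y^h=0,\ y^g\le0\}.
$$

By the *perturbed MPVC* we mean (3) with this set and with data of the form (2). The functions $G_i$ and $H_i$ are perturbed separately, so the result is again an MPVC.

**Theorem 4.1.** *Consider the perturbed MPVC with $l+l_h\le n$, and put $N:=n-l-l_h+1$. With probability at least $1-\delta/2$, the function $P^{VC}(\cdot\,;\alpha)$ is globally exact for all*

$$\alpha\ge K^{280n/N}.$$

*In particular, $\alpha=K^{280/\gamma}$ suffices if $l+l_h\le(1-\gamma)n$ with $\gamma>0$.*

**Proof.** Membership of $(a,b)$ in $C$ depends only on the signs of $a$ and $b$, and it is preserved when $a$ decreases. Hence $\Lambda_{VC}$ is a sign set of order $l+l_h$. By [2, Lemma 4.6], the penalty term of $P^{VC}$ is the $l_1$-distance from $F(x)$ to $\Lambda_{VC}$, which dominates the Euclidean distance. Now apply Theorem 3.5. $\square$

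For $l=0$, this is a result on the $l_1$-penalty function of a standard nonlinear program. Theorem 3.5 applies in the same way to complementarity constraints $0\le G_i\perp H_i\ge0$ and to switching constraints $G_iH_i=0$. Each such pair contributes two to the order $e$.

## 5. The parameter of the classical $l_1$-penalty function

The quotient $d_C/\varphi$ is unbounded near the origin, so Theorem 4.1 does not directly apply to $P^1$. We show that the minimizer of $P^{VC}$ is isolated and stays away from biactivity. The technique of freezing all random coefficients but one is familiar from the gap estimates in [14].

**Lemma 5.1.** *Let $Q_0:\mathbb B\to\mathbb R$ be continuous, let $a\sim N(0,\sigma^2I_n)$, and put $Q(x):=Q_0(x)+a^Tx$. With probability at least $1-1/K$, there is $\hat x\in\mathbb B$ such that*

$$Q(x)\ge Q(\hat x)+K^{-3}\|x-\hat x\|^2\quad\text{for all }x\in\mathbb B.$$

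**Proof.** Fix all entries of $a$ except $t:=a_j$, and let $\phi(t):=\min_{\mathbb B}Q$. This function is concave and $1$-Lipschitz. Apply Lemma 2.3 to its right derivative $\phi'_+$ with $\beta=K^2$. Except with probability $4/(\sigma K^2)$, integration gives

$$\phi(t+s)\ge\phi(t)+\phi'_+(t)s-K^2s^2/2\quad\text{for all }s\in\mathbb R.$$

Since $Q(x)+sx_j\ge\phi(t+s)$, maximization over $s$ yields

$$Q(x)-\min_{\mathbb B}Q\ge\frac{(x_j-\phi_+'(t))^2}{2K^2}.$$

In particular, $\hat x_j=\phi'_+(t)$ for every minimizer $\hat x$. Take a union bound over $j$ and average the $n$ inequalities. $\square$

The following comparison needs no restriction on the number of constraints.

**Proposition 5.2.** *Consider the perturbed MPVC and fix $\alpha\ge1$. With probability at least $1-\delta/2$,*

$$\min_{\mathbb B}P^1(\cdot\,;K^{30}\alpha^4)\ge\min_{\mathbb B}P^{VC}(\cdot\,;\alpha).$$

**Proof.** Put $Q:=P^{VC}(\cdot\,;\alpha)$. Let $Q_i$ arise from $Q$ by replacing $d_C(G_i,H_i)$ with $|H_i|$, so that

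$$Q\le Q_i\le Q+\alpha|H_i|.$$

Let $x^i$ be the lexicographically smallest minimizer of $Q_i$ over $\mathbb B$. It does not depend on the constant term in the perturbation of $G_i$. Hence $|G_i(x^i)|\ge2K^{-3}$ for all $i$, except with probability $2l/(\sigma K^3)\le1/K$.

Assume this, together with $\Omega_0$ and the conclusion of Lemma 5.1 for $Q$, where $a$ is the perturbation of the objective. These events hold simultaneously with probability at least $1-\delta/2$.

Put $\kappa:=K^{-11}/\alpha$. If $|H_i(\hat x)|\le\kappa$, then

$$Q(x^i)\le Q_i(x^i)\le Q_i(\hat x)\le Q(\hat x)+K^{-11}.$$

It follows that $\|x^i-\hat x\|\le K^{-4}$, and thus $|G_i(\hat x)|\ge K^{-3}$. Consequently,

$$
\max\{|G_i(\hat x)|,|H_i(\hat x)|\}\ge\kappa\quad\text{for all }i.\tag{13}
$$

Let $\beta:=K^{-30}\alpha^{-3}$, so that $\alpha/\beta=K^{30}\alpha^4$. The formulas for $d_C$ and $\varphi$ show that

$$
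d_C(a,b)\le\begin{cases}\varphi(a,b)/\beta&\text{if }\max\{|a|,|b|\}\ge\beta,\\ \beta&\text{otherwise.}\end{cases}\tag{14}
$$

Now let $x\in\mathbb B$. If $\|x-\hat x\|\le\kappa/K^2$, then (13) gives $\max\{|G_i(x)|,|H_i(x)|\}\ge\kappa/2\ge\beta$ for all $i$. By (14), $P^1(x;\alpha/\beta)\ge Q(x)\ge Q(\hat x)$. Otherwise, (14) and Lemma 5.1 give

$$P^1(x;\alpha/\beta)\ge Q(x)-\alpha l\beta\ge Q(\hat x)+K^{-29}\alpha^{-2}-lK^{-30}\alpha^{-2}\ge Q(\hat x).\qquad\square$$

**Theorem 5.3.** *Consider the perturbed MPVC with $l+l_h\le n$, and put $\alpha_1:=K^{1180n/(n-l-l_h+1)}$. With probability at least $1-\delta$, the function $P^1(\cdot\,;\alpha_1)$ is globally exact. On this event, every global solution in the interior of $\mathbb B$ is a KKT point of (1), with multipliers of absolute value at most $\alpha_1$.*

**Proof.** Combine Theorem 4.1 with Proposition 5.2 for $\alpha=K^{280n/N}$, and use $30\le60n/N$.

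A solution in the interior of $\mathbb B$ is then an unconstrained local minimizer of $P^1(\cdot\,;\alpha_1)$. The sum and maximum rules for Clarke's subdifferential give the KKT conditions with the stated bound. $\square$

## 6. Exponential lower bounds

The next theorem shows that the number of vanishing constraints has to be restricted. It also shows that our bounds extend neither to global error bounds nor to all local minimizers, and that perturbing only the constant terms is not enough.

**Theorem 6.1.** *Let $\sigma=n^{-2}$ and $l_g=l_h=0$. In each of the following cases there are $C^\infty$ data with $L=O(\sqrt n)$ such that, with probability tending to one as $n\to\infty$, the feasible set $X$ of the perturbed MPVC satisfies $\emptyset\ne X\subseteq\mathbb B$ and the stated property holds.*

(a) *$l=n+1$. Neither $P^{VC}$ nor $P^1$ is globally exact for $\alpha\le2^{n/2-2}$.*

(b) *$l=1$. If $d_X\le c\,d_C(G_1,H_1)$ on $\mathbb B$, then $c\ge2^{n/2}/50$. Moreover, some local minimizer of the MPVC is not a local minimizer of $P^{VC}(\cdot\,;\alpha)$ for any $\alpha\le2^{n/4-1}$.*

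(c) *$l=1$, and $A$ is replaced by $0$ in (2). Neither $P^{VC}$ nor $P^1$ is globally exact for $\alpha\le2^{n/2-2}$.*

**Proof.** Let $c_1,\dots,c_M$ be a maximal $\frac18$-separated subset of $\frac14\mathbb B$. By comparison of volumes, $M\ge2^n$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ with $\omega(t)=1$ for $t\le40^{-2}$ and $\omega(t)=0$ for $t\ge20^{-2}$. The functions $\omega_j(x):=\omega(\|x-c_j\|^2)$ have disjoint supports in $0.3\,\mathbb B$, and their first two derivatives are bounded independently of $n$. This gives $L=O(\sqrt n)$ in all constructions below.

With probability tending to one, $\|A\|+\|p\|\le10^{-3}$, and we assume this from now on. Put $\varepsilon:=2^{-n/2}$.

Each construction uses parameters $b_j\in[-1,1]$ and produces numbers $\eta_j=b_j+\tau_j$, where $\tau_j$ depends only on $(A,p)$ and $|\tau_j|\le1/2$. Suppose for the moment that the $b_j$ are independent and uniformly distributed. Given $(A,p)$, each of the intervals $(0,\varepsilon]$ and $[-\varepsilon,0)$ is missed by all $\eta_j$ with probability $(1-\varepsilon/2)^M$, which tends to zero. By Fubini's theorem, we can fix the $b_j$ so that, with probability tending to one over $(A,p)$,

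$$
\eta_j\in(0,\varepsilon]\quad\text{and}\quad\eta_k\in[-\varepsilon,0)\quad\text{for some }j,k.\tag{15}
$$

(a) Let $c_*:=(\frac34,0,\dots,0)$, and put

$$
\bar f(x):=x_1,\qquad\bar G_i(x):=\|x-c_*\|^2-\tfrac1{25},
$$

$$
\bar H(x):=\Big(1-\sum_j\omega_j(x)\Big)(1,\dots,1)+\sum_j\omega_j(x)\,(x-c_j,\,b_j).
$$

The point $c_*$ is feasible. A smooth image of $\mathbb R^n$ in $\mathbb R^{n+1}$ is a null set, so almost surely $H$ has no zero. All $G_i$ are positive on $2\mathbb B\setminus B_{0.21}(c_*)$. Hence $X\subseteq B_{0.21}(c_*)\subseteq\mathbb B$ and $V(p)\ge0.538$.

On $B_{1/40}(c_j)$, the first $n$ components of $H$ equal $x-c_j+A'x+p'$ for the corresponding blocks $A',p'$. They vanish at $x^j:=(I_n+A')^{-1}(c_j-p')$, which lies within $10^{-3}$ of $c_j$. Put $\eta_j:=H_{n+1}(x^j)$.

For $j$ as in (15), we have $0<G_{n+1}(x^j)<1$, so both penalty terms at $x^j$ are at most $\varepsilon$. Also $f(x^j)\le0.262$. For $\alpha\le1/(4\varepsilon)$, both penalty functions are therefore smaller than $V(p)$ at $x^j$.

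(b) Put $\bar f(x):=x_1$, $\bar G_1:=1$ and

$$\bar H_1(x):=1+\sum_j\omega_j(x)\big(b_j+\tfrac12\|x-c_j\|^2-1\big).$$

Then $X=\{x\in2\mathbb B\mid H_1(x)=0\}\subseteq0.3\,\mathbb B$. Let $a^T$ be the row of $A$ belonging to $H_1$, and put $x^j:=c_j-a$ and $\eta_j:=H_1(x^j)$. On $B_{1/50}(x^j)$,

$$H_1(x)=\eta_j+\tfrac12\|x-x^j\|^2.$$

For $j$ as in (15), it follows that $d_X(x^j)\ge1/50$, while the residual at $x^j$ is at most $\varepsilon$. This gives the bound on $c$.

For $k$ as in (15) and large $n$, the feasible set near $x^k$ is a sphere of radius $\varrho\le\sqrt{2\varepsilon}$. The minimizer of the linear function $f$ on this sphere is a local minimizer of the MPVC. At this point, the derivative of $P^{VC}$ in the outward radial direction is $-\|\nabla f\|+\alpha\varrho$. It is negative for $\alpha\le2^{n/4-1}$.

(c) Put $\bar G_1:=1$ and

$$\bar f(x):=1-\sum_j\omega(4\|x-c_j\|^2),\qquad\bar H_1(x):=1+\sum_j\omega_j(x)(b_j-1).$$

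On $B_{1/40}(c_j)$, the function $H_1$ is a constant $\eta_j$, which is almost surely nonzero. Feasible points lie outside these balls, where $f=1$. They exist by (15) and the intermediate value theorem, and they lie in $0.3\,\mathbb B$. Thus $V(p)=1$.

For $j$ as in (15), we have $f(c_j)=0$, and both penalty terms at $c_j$ are at most $2\varepsilon$. The claim follows. $\square$

## 7. Final remarks

Under Gaussian affine perturbations, the parameter needed for global exactness depends on the number of vanishing and equality constraints relative to the number of variables. It is polynomial with high probability when this ratio is bounded by a constant below one, and it can be exponential as soon as $l>n$. Ordinary inequalities enter only through the polynomial factor $K$. In the polynomial range, the classical $l_1$-penalty function is globally exact as well, with no assumption on the biactive set.

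Some limitations remain. The exponents are large and have not been optimized. When $0\le n-l-l_h=o(n)$, our bound is no longer polynomial, and we do not know whether a polynomial bound holds there. The perturbation is dense and does not preserve special structure such as $H_i(x)=x_i$ in truss design. Finally, the results bound the penalty parameter only: minimizing the penalty function globally is still a nonconvex problem.
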